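# A Quantitative CALM Theorem for Data-Parallel Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

The *CALM principle* ties coordination to non-monotonicity. For bulk synchronous systems with hash-based addressing, Interlandi and Tanca identify the coordination-free queries as the *monotone and connected* ones. Their theorem does not say how much coordination the other queries need.

We answer this question, up to constant factors, for deterministic networks and all generic queries over input relations of positive arity. Our measure, the *width*, is the largest number of nodes from which a node hears, directly or indirectly. Networks must be correct on all distributions of the data. Width is measured on *aligned* distributions, in which each of the $n$ nodes holds at most $s$ facts, all of whose values are hashed to that node. The query and $s$ are fixed as $n$ grows.

Consider the minimal instances that produce an answer of a monotone query and whose components have at most $s$ facts. Let $k$ be the largest number of components of such an instance, and $a$ the largest number of components that share a value with the answer, both taken to be at least 1. In bulk synchronous systems, where reliance on silence counts as a message, the optimal width is $\Theta(n^{1-1/k})$. Under arbitrary delays, with one message received per step, it is $1$ if $k=1$ and $\Theta(\log n+n^{1-1/a})$ otherwise. A non-monotone query has width exactly $n$ in both settings once $s$ is large enough.

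Hence only monotone connected queries have, for every $s$, synchronous width $o(\sqrt n)$ or asynchronous width $o(\log n)$. Both thresholds are optimal.

## 1 Introduction

Data-parallel frameworks usually follow the Bulk Synchronous Parallel (*bsp*) model (Valiant 1990): nodes compute, exchange data, and meet at a barrier. An optimizer would like to know which of these interactions the query actually requires. The CALM principle, conjectured by Hellerstein (2010) and proved by Ameloot et al. (2013), gives an answer for asynchronous systems: coordination can be avoided exactly for the monotone queries.

Interlandi and Tanca (2018) brought the principle to *bsp* systems in which facts are routed by hashing. For them, a run coordinates when information flows from one node, the *master*, to all nodes. Information travels in ordinary facts and also in virtual $\mathtt{NULL}$ facts, which represent what a node learns from silence. Their main result (Theorem 1) says that the coordination-free queries are those that are monotone and connected.

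This leaves two questions open. A query that is not connected might still be computable with each node consulting only a handful of others, if programs may use identifiers, clocks and direct addressing. Also, the theorem puts a Cartesian product, an existential test and a negation in the same class, although their costs might differ greatly.

We settle both questions by counting the nodes from which a node hears. We call the maximum of this count the *width*. As usual in work on CALM, the cost is measured on distributions where the data is already well placed. Ours are the *$s$-aligned* ones: each node holds at most $s$ facts, and their values are hashed to that node.

**Contributions**: The results concern deterministic networks and generic queries over input relations of positive arity. Constants depend on the query and on $s$. The parameters $k$ and $a$ count components of minimal witnesses (Definition 1).

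1. For hashing transducer networks that do not read the clock, having no master on aligned inputs is the same as having width 1 (Section 4).
2. Non-monotone queries have optimal width exactly $n$ for all large $s$ (Section 5.1).
3. In *bsp* systems, with $\mathtt{NULL}$ facts counted, a monotone query has optimal width $\Theta(n^{1-1/k})$ (Theorem 1).
4. Under arbitrary delay, with one message received per step, a monotone query has optimal width 1 if $k=1$, and $\Theta(\log n+n^{1-1/a})$ otherwise (Theorem 2). The logarithmic lower bound is the main technical result. It covers programs that use timeouts and never stop sending.
5. The theorem of Interlandi and Tanca, with the master tested on aligned inputs, is the lowest level of this classification. Its only-if direction still holds for arbitrary programs that, for every $s$, have width $o(\sqrt n)$ in *bsp* or $o(\log n)$ under arbitrary delay (Corollary 1).

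**Applications**: Width bounds the number of machines whose data or progress a node depends on. The lower bounds show how far a barrier can be narrowed, whatever the implementation. The upper bounds give matching plans on aligned data. For $k\ge2$ these plans address nodes directly and depend on $s$.

**Organization**: Section 2 fixes notation, and Section 3 defines the two models. Section 4 introduces width and relates it to coordination-freedom. Section 5 proves the classification. Related work and conclusions follow.

## 2 Preliminaries

### 2.1 Basic Database Notation

Fix an infinite set $\mathbf{dom}$ of values and finite input and output schemas. Input relations have positive arity, while output relations may be nullary. An *instance* $I$ is a finite set of facts, and $adom(I)$ is the set of its values.

A *query* $Q$ is a total map from input instances to output instances with $adom(Q(I))\subseteq adom(I)$. We require it to be *generic*: $Q(\pi I)=\pi Q(I)$ for each permutation $\pi$ of $\mathbf{dom}$. It is *monotone* if $I\subseteq J$ implies $Q(I)\subseteq Q(J)$. No query language is assumed. Our constructions use $Q$ as a local subroutine.

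### 2.2 Components and Witnesses

Link two facts of $I$ when they share a value. The connected classes are the *components* of $I$. We call $Q$ *connected* if, for every nonempty $I$, the result $Q(I)$ is the union of $Q(C)$ over the components $C$ of $I$. This property, also called distribution over components, is the semantic counterpart of connected Datalog rules (Ameloot et al. 2017).

**Definition 1.** Let $Q$ be monotone and $s\ge1$. A *witness* is a pair $(W,f)$ such that $f\in Q(W)$ and $f\notin Q(W')$ for all $W'\subsetneq W$. It is an *$s$-witness* if every component of $W$ has at most $s$ facts. We let $k_s(Q)$ and $a_s(Q)$ be the least positive integers such that, in every $s$-witness $(W,f)$,

- $W$ has at most $k_s(Q)$ components, and
- at most $a_s(Q)$ components of $W$ contain a value of $f$.

**Example 1.** For $1\le a\le k$, the query
$$Q(u_1,\dots,u_a)\leftarrow R_1(u_1),\dots,R_k(u_k)$$
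has $k_s=k$ and $a_s=a$ for all $s$. The query $Q(u,v)\leftarrow R(u,v),T(z)$, which Interlandi and Tanca use to illustrate unconnected queries, has $k_s=2$ and $a_s=1$.

**Lemma 1.** *Let $Q$ be monotone. Then $k_s(Q)$ is finite for every $s$, and $Q$ is connected iff $k_s(Q)=1$ for every $s$.*

*Proof.* For an $s$-witness $(W,f)$, let $W_f$ be the union of the components that contain a value of $f$. The pairs $(W_f,f)$ have bounded size, so they have finitely many isomorphism types. Describe the rest of $W$ by a vector that counts its components of each isomorphism type. These vectors have a fixed finite dimension.

Suppose the number of components is unbounded. Then there is an infinite sequence of $s$-witnesses with isomorphic pairs $(W_f,f)$ and strictly increasing numbers of components. By Dickson's lemma, some vector in the sequence is coordinatewise at most a later one. If these belong to $(W,f)$ and $(W',f')$, some permutation maps $f$ to $f'$ and $W$ to a proper subset of $W'$. This contradicts the minimality of $W'$.

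If $Q$ is connected, minimality excludes witnesses with two or more components. Conversely, suppose there are none, and let $f\in Q(I)$ with $I\ne\emptyset$. Some witness $(W,f)$ has $W\subseteq I$, and $W$ lies in one component $C$ of $I$. So $f\in Q(C)$. The other inclusion follows from monotonicity. ∎

### 2.3 Distributed Systems

The nodes are $N=\{1,\dots,n\}$, and any two can communicate. Fix a hash function $h:\mathbf{dom}\to N$ that maps infinitely many values to each node. Our bounds do not depend on its choice.

An *input* is a tuple $x=(x_1,\dots,x_n)$ of instances, called *fragments*. It represents $I(x)=\bigcup_i x_i$.

**Definition 2.** The fragment $x_i$ is *$s$-aligned* if it has at most $s$ facts and $h$ maps all its values to $i$. An input is $s$-aligned if all its fragments are, and *aligned* if it is $s$-aligned for some $s$.

The fragments of an aligned input have disjoint active domains, so each component of $I(x)$ lies on one node. To *place* an instance on node $i$ means to take as $x_i$ an isomorphic copy whose values are hashed to $i$.

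## 3 Computation in *bsp* and under Arbitrary Delay

In both models, messages are arbitrary objects and outputs cannot be retracted. Each node has its own deterministic program, which may depend on $n$, $h$ and $s$, and may address any node.

### 3.1 Bulk Synchronous Systems

Computation proceeds in rounds $t=0,1,\dots$. On input $x$, let $M_x(v,t)$ be the set of triples $(t',u,m)$ such that $u$ sent $m$ to $v$ in a round $t'<t$.

**Definition 3.** A *bsp network* specifies the set of addressed messages that $v$ sends in round $t$, and the set of facts that it outputs. Both are functions of $(v,t,x_v,M_x(v,t))$ and are monotone in the last argument. The network *computes* $Q$ if, on every input $x$, the union of all outputs is $Q(I(x))$.

**Remark**: Monotonicity in the received messages makes all $\mathtt{NULL}$ facts explicit: a node that relies on the silence of $u$ must be told so by $u$. It does not limit what can be computed. Given any round-based program, let every node send every node one message per round, either its batch or $\mathtt{NULL}$. Each node then acts on every complete set of messages for the preceding rounds. This is the usual barrier. Definition 3 also permits cheaper schemes, and it permits arbitrary negation over local data.

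The nodes from which $v$ has *heard* by round $t$ are given by
$$P_x(v,0)=\{v\},\qquad P_x(v,t+1)=P_x(v,t)\ \cup\bigcup_{u\text{ sends to }v\text{ in round }t}P_x(u,t).$$

**Lemma 2.** *If $y$ agrees with $x$ on the nodes of $P_x(v,t)$, then $M_x(v,t)\subseteq M_y(v,t)$ and $P_x(v,t)\subseteq P_y(v,t)$. Whatever $v$ sends or outputs in round $t$ on $x$, it also sends or outputs in round $t$ on $y$.*

*Proof.* The last claim follows from the first inclusion, monotonicity and $x_v=y_v$. The inclusions are trivial for $t=0$. For $t+1$, apply the induction hypothesis to $(v,t)$ and to each $(u,t)$ such that $u$ sends to $v$ in round $t$ on $x$. ∎

### 3.2 Systems with Arbitrary Delay

In an *asynchronous network*, each node is an automaton with an arbitrary state set. No monotonicity is required. The first step of a node reads its fragment. Each later step receives one pending message or none, so timeouts can be programmed. Every step may send finitely many messages and output facts.

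A *run* is an interleaving in which every node takes infinitely many steps and every message is received exactly once. The network *computes* $Q$ if every run on every input $x$ outputs exactly $Q(I(x))$.

To compare runs, we identify a step with its history. An *event* at $v$ is either an initial event $(v,x_v)$, or a pair consisting of the previous event at $v$ and the receipt made. A receipt is empty, or is a message together with the event that sent it. The previous event and the sending event are the *immediate predecessors*. They generate the happened-before order $\le$ (Lamport 1978).

Write ${\downarrow}e=\{e':e'\le e\}$, and let $P(e)$ be the set of nodes with an event in ${\downarrow}e$. In a run, $v$ *hears from* all nodes in $P(e)$, for all its events $e$.

An *execution* is a finite, downward closed set of events in which the events at each node form a single sequence of consecutive steps, and no message is received twice. It is *on $x$* if its initial events all have the form $(v,x_v)$. Some nodes may have no events. We use two basic properties.

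- **(E1)** Every execution on $x$ extends to a run on $x$. In particular, an event $e$ of a run on $x$ also occurs in a run on any input that agrees with $x$ on $P(e)$.
- **(E2)** Take finitely many executions on $s$-aligned inputs. If, at each node, their sequences are all prefixes of one sequence, then their union is an execution on an $s$-aligned input.

For (E1), list the events consistently with $\le$ and continue fairly. For (E2), each node's sequence in the union comes from one of the executions. Both alignment and the absence of repeated receipts are conditions on single nodes.

## 4 Coordination-freedom Quantified

### 4.1 Width

**Definition 4.** The *width* of a run is the largest number of nodes from which one node ever hears, itself included. The *$s$-width* of a network is the largest width of its runs on $s$-aligned inputs. We write $\mathrm{bsp}_s(Q,n)$ and $\mathrm{async}_s(Q,n)$ for the least $s$-width of an $n$-node network computing $Q$ in the two models.

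Every query is computable in both models: each node sends its fragment to all nodes and waits for $n$ fragments. So both quantities lie between 1 and $n$.

### 4.2 From Width to Coordination-freedom

In a *hashing transducer network* (Interlandi and Tanca 2018), all nodes evaluate the same generic queries in every round. The queries read the fragment, the stored facts, the facts just received, and the relations $\mathtt{Id}$ and $\mathtt{All}$, which hold the node's name and all node names. Each communication relation has a key. A sent fact goes to $h(c)$ for each value $c$ of its key, and to every node if the key is empty.

We consider networks that do not read the clock. Node names are extra values outside $\mathbf{dom}$, each hashed to its own node. Unless sends and outputs are monotone in the received facts, every node also sends $\mathtt{NULL}$ to every node in every round. With this convention, hashing transducer networks are *bsp* networks. A *master* is a node from which every node hears.

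**Proposition 1.** *Let $n\ge2$. A run of a hashing transducer network on an aligned input has a master iff its width exceeds 1.*

*Proof.* A master forces width at least 2. Conversely, consider the first round in which some node $u$ sends something to another node. If it sends $\mathtt{NULL}$ or a fact with an empty key, then $u$ is a master.

Otherwise, some key value $c$ has $h(c)\ne u$. So far $u$ has received exactly the facts it sent itself. Hence $c$ is a value of $x_u$ or a node name, and alignment excludes the first case. By genericity and induction on rounds, the state of $u$ and the set of facts it sends are invariant under permutations of the names other than $u$. So $u$ sends a fact over the same relation to every other node. ∎

We call a hashing transducer network *coordination-free* if, for $n\ge2$, none of its runs on aligned inputs has a master.

**Remark**: Interlandi and Tanca ask only for one favourable configuration per instance. We use all aligned inputs, of the kind that appears in their only-if proof, because the weaker test is too easy to pass with $\mathtt{All}$. For example, send each fact $R(\bar u)$ as $R'(j,\bar u)$ for every $j$ in $\mathtt{All}$, keyed on $j$. This lets the receivers compute any monotone query. If the configuration hashes all names to one node and $n\ge3$, there is no master, although that node collects the whole database.

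**Proposition 2.** *Every monotone connected query $Q$ is computed by a coordination-free hashing transducer network that uses $Q$ as a local query.*

*Proof.* Use the following rules for all input relations $R,T$ and all positions $j$. Each communication relation $R'$ is keyed on its first attribute, and $R''$ is a memory relation.
$$\begin{aligned}
R'_{snd}(u_j,\bar u)&\leftarrow R(\bar u).\\
R''_{ins}(z,\bar u)&\leftarrow R'(z,\bar u).\\
R'_{snd}(v_j,\bar u)&\leftarrow R''(z,\bar u),\,T''(z,\bar v).
\end{aligned}$$
Each node outputs $Q$ of the facts $R(\bar u)$ for which it stores some $R''(z,\bar u)$.

By induction, $R''(c,\bar u)$ is stored only at $h(c)$, and only if $R(\bar u)$ is an input fact whose component contains $c$. By induction along a chain of linked facts, every such tuple is eventually stored. Thus $h(c)$ obtains the whole component of $c$. The output is sound by monotonicity and complete by connectedness. On an aligned input no fact leaves its node. ∎

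## 5 CALM with Tight Bounds

### 5.1 Non-monotonic Queries

The top level of the classification follows from the usual indistinguishability argument for CALM.

**Proposition 3.** *If $Q$ is not monotone, then $\mathrm{bsp}_s(Q,n)=\mathrm{async}_s(Q,n)=n$ for all sufficiently large $s$ and all $n$.*

*Proof.* Choose $I\subseteq J$ and $f\in Q(I)\setminus Q(J)$, and let $s\ge|I|$. By genericity we may assume that the values of $I$ are hashed to node 1. On input $(I,\emptyset,\dots,\emptyset)$, some node outputs $f$. Suppose it has not heard from $u$. Replace $x_u$ by $J$. The new input represents $J$, but by Lemma 2 or (E1) some run on it outputs $f$. This is a contradiction. ∎

In Sections 5.2 and 5.3, $Q$ is monotone, $s$ is fixed, $k=k_s(Q)$ and $a=a_s(Q)$.

Our constructions there share two conventions. First, every node outputs $Q$ of its fragment together with all input facts it has received. This is always sound. Second, a node whose fragment is not $s$-aligned sends an alarm to all nodes, and a node that receives an alarm sends its fragment to all nodes. It therefore suffices to check completeness on $s$-aligned inputs, where no alarm is raised.

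### 5.2 The CALM Theorem for *bsp* Systems

A node might serve different groups of nodes on different inputs, depending on which nodes report that they are empty. The next lemma limits what this can gain.

**Lemma 3.** *Let $\mathcal F$ be a family of $r$-element sets, with a set $X(S)\supseteq S$ assigned to each $S\in\mathcal F$. Call $\mathcal G\subseteq\mathcal F$ compatible if $S'\cap X(S)\subseteq S$ for all $S,S'\in\mathcal G$. If $|\bigcup_{S\in\mathcal G}X(S)|\le w$ for every compatible $\mathcal G$, then $|\mathcal F|\le(2w)^r$.*

*Proof.* We use induction on $r$, the case $r=0$ being trivial. Fix an element $i$. The sets $S\setminus\{i\}$ with $i\in S\in\mathcal F$, assigned the same $X(S)$, satisfy the hypothesis, since putting $i$ back preserves compatibility. So $i$ lies in at most $(2w)^{r-1}$ members of $\mathcal F$.

Draw an arc $S\to S'$ when $S\ne S'$ and $S'$ meets $X(S)$. We apply the greedy argument of Spiro (2024, Lemma 4.2(b)). Choose a vertex whose out-degree is at least its in-degree, delete it and all its neighbours, and repeat on the remaining digraph. The chosen vertices are pairwise non-adjacent, so they form a compatible family $\mathcal G$.

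When $S$ is chosen, at least half of the deleted sets meet $X(S)$. Hence at least half of $\mathcal F$ meets $\bigcup_{S\in\mathcal G}X(S)$, which has at most $w$ elements. Thus $|\mathcal F|\le2w(2w)^{r-1}$. ∎

**Theorem 1.** *Let $Q$ be monotone and $k=k_s(Q)$. If $k=1$, then $\mathrm{bsp}_s(Q,n)=1$. In general,*
$$\frac{\lfloor n/k\rfloor}{2n^{1/k}}\ \le\ \mathrm{bsp}_s(Q,n)\ \le\ 1+k\left\lceil\frac{n}{\lfloor n^{1/k}\rfloor}\right\rceil,$$
*so $\mathrm{bsp}_s(Q,n)=\Theta(n^{1-1/k})$.*

*Proof.* Let $x$ be $s$-aligned. Every $f\in Q(I(x))$ has a witness contained in $I(x)$. This is an $s$-witness, so it lies in at most $k$ fragments. If $k=1$, no messages are needed and all claims follow.

Let $k\ge2$. For the upper bound we use the HyperCube layout (Afrati and Ullman 2010). Split the nodes into $q=\lfloor n^{1/k}\rfloor$ groups of size at most $\lceil n/q\rceil$. Assign a distinct node, a *worker*, to each $k$-tuple of groups. In round 0, each node sends its fragment to the workers whose tuples contain its group. Any $k$ fragments meet at some worker, and the width is at most $1+k\lceil n/q\rceil$.

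For the lower bound, let $n\ge k$ and take a network of $s$-width $w$ computing $Q$. Take an $s$-witness with components $C_1,\dots,C_k$, and disjoint node sets $N_1,\dots,N_k$ of size $\lfloor n/k\rfloor$. For each $i\in N_j$, fix a placement of $C_j$ on $i$. For $S\subseteq\bigcup_jN_j$, let $x^S$ use these placements on $S$ and be empty elsewhere.

Let $S$ be a transversal, with one node from each $N_j$. By genericity, $(I(x^S),f_S)$ is a witness for some fact $f_S$. On $x^S$, some node $v(S)$ outputs $f_S$ in some round $t$. Put $X(S)=P_{x^S}(v(S),t)$. By Lemma 2, $f_S$ is also output on $x^{S\cap X(S)}$. Minimality therefore gives $S\subseteq X(S)$.

Fix a node $v$, and let $\mathcal F$ consist of the transversals with $v(S)=v$. If $\mathcal G\subseteq\mathcal F$ is compatible, then $x^{\bigcup\mathcal G}$ agrees with $x^S$ on $X(S)$ for every $S\in\mathcal G$. By Lemma 2, on this one input $v$ hears from all of $\bigcup_{S\in\mathcal G}X(S)$. That set thus has at most $w$ elements, and Lemma 3 gives $|\mathcal F|\le(2w)^k$. Summing over $v$ yields $\lfloor n/k\rfloor^k\le n(2w)^k$. ∎

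### 5.3 Coordination under Arbitrary Delay

Under arbitrary delay, silence guarantees nothing and is not counted. A node may, for instance, forward only the first message it receives. This makes components that contribute no value to the answer much cheaper to find.

#### 5.3.1 Sampling Components

**Lemma 4.** $\mathrm{async}_s(Q,n)=O(\log n+n^{1-1/a})$.

*Proof.* Let $L$ be the number of isomorphism types of components with at most $s$ facts, and let $d=4Lk+1$. Take a tree of height $H=\lceil\log_dn\rceil$ whose leaves are the nodes, with at most $d$ children per vertex and $\lceil n/d^j\rceil$ vertices at height $j$. It has at most $n/(d-1)+H$ inner vertices.

Create a *relay* $(\tau,r,z)$ for each type $\tau$, each *layer* $r\in\{1,\dots,k\}$ and each inner vertex $z$. For large $n$ there are at most $n/4+LkH\le n/2$ relays. Also split the nodes into $q=\lfloor(n/2)^{1/a}\rfloor$ groups of size at most $\lceil n/q\rceil$, and create a *worker* for each $a$-tuple of groups. Assign all relays and workers to distinct nodes. The protocol is as follows.

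1. In its first step, a node sends its fragment to the workers whose tuples contain its group. It also sends each of its components to $(\tau,1,z)$, where $\tau$ is the type of the component and $z$ is the node's parent in the tree.
2. Relay $(\tau,r,z)$ immediately forwards the first component it receives to $(\tau,r,z')$, where $z'$ is the parent of $z$. If $z$ is the root, it sends the component to all workers instead.
3. The relay forwards every later component to $(\tau,r+1,z)$, or discards it if $r=k$.

*Completeness.* If any component of type $\tau$ enters a layer, exactly one leaves through the root, and the others pass to the next layer, if there is one. So all workers receive a sample that contains $k$ distinct components of type $\tau$, or all of them if there are fewer.

Let $f\in Q(I(x))$. Take a witness for $f$ inside $I(x)$, and let $D$ be the union of the components of $I(x)$ that it meets. Then $f\in Q(D)$. The instance $D$ has at most $k$ components, and at most $a$ of them contain a value of $f$. Some worker receives the latter in step 1, and we keep them.

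The other components of $D$ can be matched to distinct sampled components of the same types, different from the kept ones. Indeed, for each type the sample either is complete or has $k$ members. The resulting instance is the image of $D$ under a permutation that fixes $f$. By genericity and monotonicity, the worker outputs $f$.

*Width.* Let $p_r$ be the largest number of nodes from which a relay of layer $r$ hears, and let $p_0=1$. A relay performs step 2 on its very first receipt. By induction on $j$, a relay of layer $r$ and height $j$ has then heard from at most $p_{r-1}+j$ nodes.

Over the whole run, a relay receives messages from at most $d$ first steps or step-2 events, and from at most one relay of the previous layer. Hence
$$p_r\le1+(d+1)(p_{r-1}+H),$$
and $p_r=O(\log n)$ for all $r\le k$. A worker hears from at most $1+a\lceil n/q\rceil+L\sum_{r=1}^kp_r$ nodes. The remaining nodes receive nothing. ∎

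#### 5.3.2 A Logarithmic Lower Bound

Assume $k\ge2$ and $n\ge2k$. Fix an asynchronous network of $s$-width $w$ computing $Q$, and an $s$-witness with components $C_1,\dots,C_k$. Let $x^0$ be an input that places $C_3,\dots,C_k$ on $k-2$ distinct nodes. The other nodes are empty and are called *free*.

If $C_1$ and $C_2$ are placed on two free nodes, news of both must arrive at a common node. The difficulty is that empty nodes may also communicate, and may react when an expected message fails to come. We therefore collect their ordinary activity in one execution and study departures from it.

**Definition 5.** A *background* is an execution $\beta$ on $x^0$ that contains all $n$ initial events. Let $B(v)=P(e)$, where $e$ is the last event of $\beta$ at $v$. An event $e\notin\beta$ is an *$i$-event* if

- ${\downarrow}e$ is an execution on an $s$-aligned input, and
- every minimal element of ${\downarrow}e\setminus\beta$ is at a node $u$ with $i\in B(u)$.

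Node $i$ *reaches* $v$ if $i\in B(v)$ or some $i$-event sends a message to $v$.

Note that $v\in B(v)$ and, by (E1), $|B(v)|\le w$.

**Lemma 5.** *There is a background for which every two free nodes reach a common node.*

*Proof.* Given a background $\beta$ and distinct free nodes $i,j$, we construct a background $\beta'\supseteq\beta$ such that $i$ and $j$ reach a common node for *every* background containing $\beta'$. The lemma follows by starting with the initial events and treating the pairs in turn. In this proof, $B$ refers to $\beta$.

Obtain $x$ from $x^0$ by placing $C_1$ on $i$ and $C_2$ on $j$. Then $(I(x),f)$ is a witness for some $f$. The set
$$\beta^-=\{e\in\beta: i,j\notin P(e)\}$$
is an execution on $x$. Extend it to a run on $x$, and let $o$ be an event of that run that outputs $f$. Both $i$ and $j$ lie in $P(o)$. Otherwise, by (E1), we could empty one of their fragments and still output $f$.

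Let $\gamma=\beta^-\cup{\downarrow}o$, an execution on $x$. An *$i$-source* is an event of $\gamma\setminus\beta^-$ at a node $u$ with $i\in B(u)$. An event $e\in\gamma$ is *$i$-marked* if ${\downarrow}e$ contains an $i$-source. Define the same notions for $j$, and call an event *marked* if it has either mark. The initial events of $i$ and $j$ in $\gamma$ are an $i$-source and a $j$-source, so $o$ has both marks.

*No marked event belongs to a background containing $\beta$.* By downward closure it suffices to consider a source $e$, at a node $u$ say. Let $b$ be the first event of $\beta\setminus\beta^-$ at $u$, which exists because $B(u)$ contains $i$ or $j$. All earlier events of $\beta$ at $u$ lie in $\beta^-\subseteq\gamma$. So the position of $e$ in its local sequence is at least that of $b$. If one execution contained both events, we would have $b\le e$, and hence $b\in\gamma$. But ${\downarrow}b$ contains an initial event of $i$ or $j$ with an empty fragment, which is impossible on $x$.

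*The union $\beta'$ of $\beta$ and the unmarked events of $\gamma$ is a background.* The unmarked events form an execution that contains $\beta^-$. At a node $u$ with $B(u)\cap\{i,j\}\ne\emptyset$, they are just the events of $\beta^-$, and so form a prefix of the sequence of $\beta$. At any other node, $\beta$ and $\beta^-$ coincide, so the unmarked events extend the sequence of $\beta$. Now apply (E2).

Let $\beta''\supseteq\beta'$ be any background. By these two facts, $\gamma\setminus\beta''$ is exactly the set of marked events. Choose a minimal event $e$ with both marks, at a node $v$. We show that $i$ reaches $v$ for $\beta''$. The argument for $j$ is symmetric.

Let $e_1\le e$ be the first $i$-marked event at $v$. If $e_1$ is an $i$-source, then $i\in B(v)$, and we are done because the sets $B(\cdot)$ only grow with the background. Otherwise $e_1$ has an $i$-marked immediate predecessor $e_2$. It is not at $v$, so it sends a message to $v$. Since $e_2<e$, it is not $j$-marked. The minimal elements of ${\downarrow}e_2\setminus\beta''$ are therefore all $i$-sources, and $e_2$ is an $i$-event for $\beta''$. ∎

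The next lemma finds many messages to one node whose histories can be combined in a single execution. Its extremal choice is inspired by the use of spread families in work on sunflowers (Alweiss et al. 2021).

**Lemma 6.** *For every background, at most $2^{14w}$ nodes reach any given node.*

*Proof.* For $v\in Z\subseteq N$ and $0\le\ell\le w$, define a set $F(v,Z,\ell)$. It consists of $B(v)$ and of all nodes $i$ that have an $i$-event $e$ such that

- $e$ sends a message to $v$,
- ${\downarrow}e\setminus\beta$ has no event at a node of $Z$, and
- $|P(e)\setminus Z|\le\ell$.

Such an event $e$ is itself at a node outside $Z$. Hence $F(v,Z,0)=B(v)$.

*Step 1: truncation.* Let $e$ be an $i$-event that sends to $v$, and let $Z'\ni v$. We claim that
$$i\in F\big(v',Z',|P(e)\setminus Z'|\big),\tag{1}$$
where $v'$ is either $v$ or a node of $Z'$ at which ${\downarrow}e\setminus\beta$ has an event.

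If there is no such event, take $v'=v$. Otherwise choose a minimal event $e_1$ among those of ${\downarrow}e\setminus\beta$ at nodes of $Z'$, and let $v'$ be its node. If $e_1$ is minimal in ${\downarrow}e\setminus\beta$, then $i\in B(v')$. If not, then since $\beta$ is downward closed, $e_1$ has an immediate predecessor $e_2\notin\beta$. By the choice of $e_1$, the set ${\downarrow}e_2\setminus\beta$ has no event in $Z'$. In particular $e_2$ is not at $v'$, so it sends to $v'$. It is an $i$-event with $P(e_2)\subseteq P(e)$. This proves (1).

Taking $Z'=\{v\}$, we see that every node that reaches $v$ lies in $F(v,\{v\},w)$.

*Step 2: an extremal triple.* Put $g(\ell)=\prod_{j=1}^{\ell}(32w/j)^2$. Choose $(v,Z,\ell)$ to maximize $|F(v,Z,\ell)|/g(\ell)$. We will show that $\ell=0$. The maximum is then at most $w$. Using $w!\ge(w/3)^w$, the number of nodes that reach any given node is at most
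$$w\,g(w)\le w\cdot96^{2w}\le2^{14w}.$$

Suppose that $\ell\ge1$. Write $F=F(v,Z,\ell)$, which is nonempty, and $\kappa=(32w/\ell)^2$. By maximality,
$$|F(v',Z',\ell-r)|\le\kappa^{-r}|F|\qquad(v'\in Z'\subseteq N,\ 1\le r\le\ell).\tag{2}$$
So $G=F\setminus F(v,Z,\ell-1)$ has at least $|F|/2$ elements. For each $i\in G$, choose an $i$-event $e_i$ that shows $i\in F$, and put $Y_i=P(e_i)\setminus Z$. Then $|Y_i|=\ell$.

*Step 3: the sets $Y_i$ rarely meet.* Let $U\subseteq N\setminus Z$ have $m\ge1$ elements, and let $1\le r\le\ell$. If $|Y_i\cap U|\ge r$, then (1) gives $i\in F(v',Z\cup U,\ell-r)$ for some $v'\in U\cup\{v\}$. For $i$ uniform in $G$, inequality (2) yields
$$\Pr[\,|Y_i\cap U|\ge r\,]\le2(m+1)\kappa^{-r}\le4m\kappa^{-r}.$$
A probability is at most its cube root, and $\kappa\ge8$. Therefore
$$\mathbb E\,|Y_i\cap U|\le\sum_{r\ge1}(4m\kappa^{-r})^{1/3}\le2(4m/\kappa)^{1/3}.$$

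List the probabilities $\Pr[u\in Y_i]$, for $u\notin Z$, as $p_1\ge p_2\ge\cdots$. Taking for $U$ the first $m$ nodes gives $mp_m\le2(4m/\kappa)^{1/3}$. Since $\sum_{m\ge1}m^{-4/3}\le4$, independent uniform $i,j\in G$ satisfy
$$\Pr[Y_i\cap Y_j\ne\emptyset]\le\sum_mp_m^2\le16\Big(\frac4\kappa\Big)^{2/3}=16\Big(\frac{\ell}{16w}\Big)^{4/3}<\frac\ell w.\tag{3}$$

*Step 4: combining histories.* Join distinct $i,j\in G$ when $Y_i$ meets $Y_j$, and let $\delta$ be the average degree of this graph. The probability in (3) equals $(\delta+1)/|G|$. By Turán's theorem, there is an independent set $J$ with
$$|J|\ge\frac{|G|}{\delta+1}>\frac w\ell.$$

Consider the executions ${\downarrow}e_i$ for $i\in J$. At a node of $Z$, each has a prefix of the sequence of $\beta$. At a node outside $Z$, at most one has any event. By (E2) and (E1), they all occur in one run on an $s$-aligned input. In that run $v$ receives a message from every $e_i$, so it hears from at least $|J|\ell>w$ nodes. This contradiction shows that $\ell=0$. ∎

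We can now complete the classification.

**Theorem 2.** *Let $Q$ be monotone, $k=k_s(Q)$ and $a=a_s(Q)$. Then*
$$\mathrm{async}_s(Q,n)=\begin{cases}1&\text{if }k=1,\\ \Theta(\log n)&\text{if }k\ge2\text{ and }a=1,\\ \Theta(n^{1-1/a})&\text{if }a\ge2.\end{cases}$$

*Proof.* If $k=1$, local evaluation suffices, as in Theorem 1. Lemma 4 gives the other upper bounds.

Let $k\ge2$ and $n\ge2k$, and take a network of $s$-width $w$ computing $Q$. There are at least $n^2/4$ ordered pairs of distinct free nodes. By Lemmas 5 and 6, $n^2/4\le n\cdot2^{28w}$. Hence
$$w\ge\frac{\log_2n-2}{28}.$$

Now let $a\ge2$. Take an $s$-witness $(W,f)$ with components $C_1,\dots,C_c$, where $c\le k$ and each of the first $a$ contains a value of $f$. Choose disjoint sets $N_1,\dots,N_c$ of $\lfloor n/k\rfloor$ nodes. Place $C_j$ on every node of $N_j$, leave the other nodes empty, and fix a run.

By genericity and monotonicity, for each $(i_1,\dots,i_a)\in N_1\times\dots\times N_a$ some answer contains a value from each of these $a$ fragments. The node that outputs it has heard from every $i_j$. Otherwise, by (E1), we could empty that fragment and output a value outside the active domain. One node accounts for at most $w^a$ tuples, so $\lfloor n/k\rfloor^a\le nw^a$. ∎

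### 5.4 The Gap above Coordination-freedom

**Corollary 1.** *For every query $Q$, the following are equivalent:*

1. *$Q$ is monotone and connected;*
2. *$Q$ is computed by a hashing transducer network, with generic local queries, that is coordination-free in the sense of Section 4.2;*
3. *$\mathrm{bsp}_s(Q,n)=o(\sqrt n)$ for every $s$;*
4. *$\mathrm{async}_s(Q,n)=o(\log n)$ for every $s$.*

*In neither (3) nor (4) can $o$ be replaced by $O$. Moreover, in either model, $Q$ is monotone iff its optimal $s$-width is $o(n)$ for every $s$.*

*Proof.* Proposition 2 gives (1) ⇒ (2), and Proposition 1 gives (2) ⇒ (3). Lemma 1 and Theorem 2 give (1) ⇒ (4).

If (3) or (4) holds, then $Q$ is monotone by Proposition 3. Theorem 1 or Theorem 2 forces $k_s(Q)=1$ for every $s$, so $Q$ is connected by Lemma 1.

The unconnected query $Q(u,v)\leftarrow R(u,v),T(z)$ has widths $\Theta(\sqrt n)$ and $\Theta(\log n)$, so the thresholds are optimal. The last claim follows from Proposition 3 and the upper bounds of the two theorems. ∎

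**Discussion**: The table gives the optimal width on $s$-aligned inputs.

| Query | *bsp* | Arbitrary delay |
|---|---|---|
| monotone, $k=1$ | $1$ | $1$ |
| monotone, $k\ge2$, $a=1$ | $\Theta(n^{1-1/k})$ | $\Theta(\log n)$ |
| monotone, $a\ge2$ | $\Theta(n^{1-1/k})$ | $\Theta(n^{1-1/a})$ |
| non-monotone, $s$ large | $n$ | $n$ |

By Example 1, conjunctive queries already realize every pair $a\le k$. The two known forms of CALM appear as two thresholds of one measure. Width 1 for all $s$ gives the class of Interlandi and Tanca, and sublinear width for all $s$ gives the class of Ameloot et al.

## 6 Comparison with Other Work

The closest work is that of Interlandi and Tanca (2018). We take from it the hashing model, the notion of a master and the role of connectedness. Their treatment of silence builds on Lamport (1984) and on the syncausality of Ben-Zvi and Moses (2014). The equivalence of (1) and (2) in Corollary 1 is a language-independent form of their theorem, with the change of definition explained in Section 4.2. Theorems 1 and 2 and conditions (3) and (4) are, to our knowledge, new.

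CALM has been extended in several other directions. Zinn et al. (2012) and Ameloot et al. (2016) enlarge the coordination-free class by letting nodes know the distribution policy. Our aligned inputs are close to their domain-guided distributions. Ameloot et al. (2017) study the Datalog queries that distribute over components. Baccaert and Ketsman (2023) pass from queries to more general distributed behaviours, under varying knowledge of the system. Hellerstein (2026) gives a criterion for arbitrary input/output specifications and identifies the commitments that a non-monotone specification requires. These works characterize when coordination is needed and what it must achieve, whereas we bound the number of nodes it involves.

The set of nodes in the causal past of an operation is called its *Lamport exposure* by Băsescu and Ford (2021), who design systems to limit it. Width is the largest size of this set.

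The grid of workers is the HyperCube layout (Afrati and Ullman 2010; Beame et al. 2017). The count in the last paragraph of the proof of Theorem 2 is the standard one for replication bounds (Afrati et al. 2013). The exponent $1/2$ for pairwise meetings is familiar from quorum systems (Maekawa 1985). Lemma 3 extends such counts to any number of rounds and to data-dependent communication, even when the query is Boolean.

Tournament trees like those of Lemma 4 are a classical device. Logarithmic lower bounds are known for related problems in shared memory, such as the time to compute OR (Cook et al. 1986) and the remote memory references needed for mutual exclusion (Attiya et al. 2008). Those results bound time or memory accesses. Lemmas 5 and 6 allow unlimited time and communication.

## 7 Conclusions

For deterministic networks on aligned inputs of bounded load, the coordination a query needs is determined, up to constant factors, by monotonicity and by two component counts of its witnesses. Monotone connected queries need none. Every other query needs, for some load $s$, width $\Omega(\sqrt n)$ in *bsp* systems and $\Omega(\log n)$ under arbitrary delay.

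We have not treated randomized networks that may err, or loads $s$ that grow with $n$. It would also be interesting to determine the trade-off, under arbitrary delay, between the number of nodes a node hears from and the number of nodes that hear from it.
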